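\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newenvironment{pf}{\par\noindent\textbf{Proof:}\ }{\hfill$\Box$\par\medskip}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\mA}{\mathrm{A}}\newcommand{\mB}{\mathrm{B}}
\newcommand{\mC}{\mathrm{C}}\newcommand{\mD}{\mathrm{D}}
\newcommand{\mE}{\mathrm{E}}\newcommand{\mF}{\mathrm{F}}
\newcommand{\mG}{\mathrm{G}}\newcommand{\mK}{\mathrm{K}}
\newcommand{\mL}{\mathrm{L}}\newcommand{\mM}{\mathrm{M}}
\newcommand{\mP}{\mathrm{P}}\newcommand{\mQ}{\mathrm{Q}}
\newcommand{\mR}{\mathrm{R}}\newcommand{\mS}{\mathrm{S}}
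\newcommand{\mT}{\mathrm{T}}\newcommand{\mW}{\mathrm{W}}
\newcommand{\mX}{\mathrm{X}}\newcommand{\mY}{\mathrm{Y}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\bp}{\boldsymbol{p}}\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\br}{\boldsymbol{r}}\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\be}{\boldsymbol{e}}\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\gs}{\gamma_\star}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf Coarse spaces for Generalized Optimized Schwarz Methods
with convergence rates independent of the inf-sup constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Generalized Optimized Schwarz Method (GOSM) is a non-overlapping domain
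decomposition method for the Helmholtz equation. Its existing coarse space
theory requires the local scattering operators to be approximated with an
error smaller than the global inf-sup constant $\gs$. Working at the
continuous level, with the exchange operator applied exactly, we remove this
condition. We build an impedance and a coarse space from local eigenproblems
such that, after one initial coarse solve, GMRes converges superlinearly at a
rate independent of $\gs$. For a prescribed impedance, a similar rate is
obtained with an offline stage of length logarithmic in $1/\gs$. For shape
regular Lipschitz subdomains of diameters $H_j$, and a boundary absorption
not exceeding the wavenumber $\kappa$, a coarse space of dimension
$O(\sum_j(1+\kappa H_j)^{d-1})$ gives the rate $5^{-n}$. If the subdomains
have finitely many shapes, no correction of the first order preconditioner
with a rank of smaller order gives this rate.
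\end{abstract}

\section*{Introduction}

Iterative solvers for time-harmonic waves tend to slow down when the frequency
increases, when the number of subdomains grows, or when the problem comes close
to a resonance. Coarse spaces are meant to compensate for this. Their size then
becomes the main issue, since the coarse problem is solved directly.

The Generalized Optimized Schwarz Method (GOSM) \cite{C21,CP22,C23} descends
from the algorithm of Despr\'es \cite{Des}. It leads to an equation
$(\Id+\Pi\mS)\bp=\bff$ on the skeleton of a non-overlapping partition. Here
$\mS$ gathers local wave solves, and the exchange operator $\Pi$ amounts to a
positive definite solve on the skeleton. Both depend on an impedance operator
$\mT$ that the user is free to choose in a certain class. Claeys \cite{C26}
recently observed that $\mS-i\Id$ is compact, and proposed the preconditioner
$(\Id+\Pi\mS_r)^{-1}$ where $\mS_r-i\Id$ has rank $r$. Let $\gs$ be the inf-sup
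constant of $\Id+\Pi\mS$, and let $\sigma_j$ denote singular values. The main
result of \cite[\S6.2]{C26} bounds the GMRes residuals by
\begin{equation}\label{eq:old}
\frac{\|\br_n\|}{\|\br_0\|}\le\frac{2+\mu}{\gs-\mu}\prod_{j=1}^n
\frac{\sigma_j(\mS-\mS_r)}{\gs-\mu}\Big(1+\frac{\sigma_j(\mS-\mS_r)}{\gs}\Big)
\qquad\text{if}\quad \mu:=\|\mS-\mS_r\|<\gs .
\end{equation}
The condition $\mu<\gs$ is expensive. With the usual absorbing boundary
condition at wavenumber $\kappa$ in $\RR^d$, it forces
$r\gtrsim(\kappa/\gs)^{d-1}$ when $\gs$ is small, see Remark \ref{rem:old}.

The guarantees that we know for other Helmholtz coarse spaces also involve the
stability constant of the global problem. It enters through the resolution of
the coarse space \cite{MASZ,CDFGL,GST}, or through the size of the patches on
which the coarse basis is computed \cite{LXZZ}. These works concern overlapping
methods and, unlike GOSM, need no global positive definite solve. Near
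resonances one may also deflate global eigenvectors \cite{DMMR}, provided that
they are available.

\medskip
In the present contribution we obtain estimates for GOSM in which neither the
convergence rate nor the dimension of the coarse space depends on $\gs$.

Our main result is Theorem \ref{thm:main}. We select an impedance within the
class of \cite{C26}, and a coarse space $Z$ depending on a threshold
$\tau\in(0,1/3]$. The construction uses only local eigenproblems and one
application of $\Pi$ per selected eigenvector. After an initial coarse solve,
GMRes satisfies
\begin{equation}\label{eq:new}
\frac{\|\br_n\|}{\|\br_0\|}\le\prod_{j=1}^n\delta_{s+j}\le\tau^n
\end{equation}
for every well posed problem, where the $\delta_j$ are local eigenvalues that
tend to zero. The constant $\gs$ appears only once: the initial coarse solve
may enlarge the residual, by a factor at most $(1+2\tau/\gs)^{1/2}$. The idea
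is to choose $\mT$ so that all that is left of $\mS-i\Id$ outside the coarse
space comes from absorption. The coarse problem may be nearly singular, but it
is then coupled to the other unknowns only through absorbed energy, and this
coupling is a contraction.

Theorem \ref{thm:any} keeps the impedance and the operator $\mS_r$ of
\cite{C26} arbitrary. It replaces $\mu<\gs$ by $\mu<\sqrt2$, and the right hand
side of \eqref{eq:old} by $\prod_j2\sigma_j(\mS-\mS_r)/(\sqrt2-\mu)$. The rank
and the cost per iteration are unchanged. The price, for fixed $\mu$, is
$O(\log(4/\gs))$ offline operator applications per coarse vector.

We then count coarse vectors. Assume that the subdomains are shape regular
Lipschitz domains of diameters $H_j$, and that the absorption parameter is at
most $\kappa$. Then \eqref{eq:new} holds with $\tau=1/5$ and
$\dim Z\le C\sum_j(1+\kappa H_j)^{d-1}$ (Corollary \ref{cor:dim}). If the
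subdomains have finitely many shapes, this order is necessary for any finite
rank correction of $(\Id+i\Pi)^{-1}$ to achieve that rate, whatever the
impedance (Proposition \ref{prop:lower}). As in \cite{C26}, the analysis is at
the continuous level and $\Pi,\mS$ are applied exactly.

\medskip
Several ingredients have antecedents. Local Dirichlet-to-Neumann eigenproblems
were used for Helmholtz coarse spaces in \cite{CDKN}. Making an operator
positive by changing part of its spectrum is the principle of absolute value
preconditioning \cite{VK}, and it is done subdomain by subdomain, with a low
rank correction, in \cite{GS}. The offline stage of Theorem \ref{thm:any} is
analogous to the iterative correctors of numerical homogenization \cite{KPY}.
Our GMRes estimates rest on an argument of Moret \cite{Mor}.

\medskip
The article is organized as follows. Sections \ref{sec:pb} to \ref{sec:multi}
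set up the problem and the notation. Section \ref{sec:skel} recalls the
skeleton formulation and establishes energy identities. Section
\ref{sec:gmres} contains the residual bound for GMRes. The preconditioners are
analyzed in Section \ref{sec:prec}, and their size in Section \ref{sec:dim}.

\section{Wave propagation problem}\label{sec:pb}

We work with the model problem of \cite{C26}. Let $\Omega\subset\RR^d$,
$d\ge2$, be a bounded Lipschitz domain. Given $\kappa>0$, $\kappa_*\ge0$ and
$f\in L^2(\Omega)$, we look for $u\in H^1(\Omega)$ satisfying
\begin{equation}\label{eq:bvp}
\Delta u+\kappa^2u=-f\quad\text{in }\Omega,\qquad
\partial_nu-i\kappa_*u=0\quad\text{on }\partial\Omega .
\end{equation}
This problem is supposed to be uniquely solvable. No quantitative stability
bound is assumed.

\section{Function spaces and operators}

Duality pairings $\langle\cdot,\cdot\rangle$ are bilinear, and $\mX^*$ is the
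transpose of $\mX$. Scalar products $(\cdot,\cdot)$ are linear in the first
argument, and $\mX^\dagger$ is the Hilbert adjoint. A compact operator $\mX$
has singular values $\sigma_1(\mX)\ge\sigma_2(\mX)\ge\dots$, and we set
\[
\cN(t,\mX):=\#\{j:\ \sigma_j(\mX)>t\},\qquad t>0 .
\]
This is the least codimension of a closed subspace on which
$\|\mX v\|\le t\|v\|$. In particular
$\cN(t+t',\mX+\mX')\le\cN(t,\mX)+\cN(t',\mX')$. The product
$\sigma_1(\mX)\cdots\sigma_n(\mX)$ is the norm of the $n$-th exterior power of
$\mX$, so it is submultiplicative. The trace norm and the Hilbert--Schmidt norm
are written $\|\cdot\|_{\mathcal C_1}$ and $\|\cdot\|_{\mathcal C_2}$.

On a bounded Lipschitz domain $\omega$ we use the norm
$\|v\|_{H^1(\omega)}^2:=\|\nabla v\|_{L^2(\omega)}^2+\kappa^2\|v\|^2_{L^2(\omega)}$.
The \emph{lifting} of $u\in H^{1/2}(\partial\omega)$ is its extension $\phi$ of
least norm. It solves $-\Delta\phi+\kappa^2\phi=0$. Setting
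$\mT_{\omega,+}u:=\partial_n\phi$, we have
$\langle\mT_{\omega,+}u,\overline u\rangle=\|\phi\|^2_{H^1(\omega)}$.

\section{Multi-domain setting}\label{sec:multi}

Let $\overline\Omega=\overline\Omega_1\cup\dots\cup\overline\Omega_J$, where
the $\Omega_j$ are disjoint connected Lipschitz domains. Put
$\Gamma_j:=\partial\Omega_j$, $\Sigma:=\bigcup_j\Gamma_j$ and
\[
\mathbb H(\Omega):=\prod_jH^1(\Omega_j),\qquad
\mathbb H(\Sigma):=\prod_jH^{1/2}(\Gamma_j),\qquad \cH:=\mathbb H(\Sigma)'.
\]
Let $\mB:\mathbb H(\Omega)\to\mathbb H(\Sigma)$ be the subdomainwise trace, and
$\mT_+:=\mathrm{diag}(\mT_{\Omega_j,+})$. If $v$ is the trace on $\Sigma$ of a
function of $H^1(\Omega)$, we set $\mR v:=(v|_{\Gamma_j})_j$. It will be
important to keep propagation and absorption apart, so we define
\[
\langle\mA_0\bw,\bw'\rangle:=\sum_j\int_{\Omega_j}\nabla w_j\cdot\nabla w_j'-\kappa^2w_jw_j'\,dx,
\qquad
\langle\mM\bu,\bu'\rangle:=\kappa_*\sum_j\int_{\Gamma_j\cap\partial\Omega}u_ju_j'\,ds,
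\]
and then $\mA:=\mA_0-i\mB^*\mM\mB$. The source term is represented by
$\langle\bl,\bw\rangle:=\sum_j\int_{\Omega_j}fw_j\,dx$.

\section{Skeleton formulation}\label{sec:skel}

An impedance $\mT:\mathbb H(\Sigma)\to\cH$ is called \emph{admissible} if it is
block diagonal, real, symmetric and positive definite, and $\mT-\mT_+$ is
compact. We equip $\cH$ with
$(\bp,\bq):=\langle\mT^{-1}\bp,\overline\bq\rangle$. Norms without subscript
refer to this scalar product, and $\|\bu\|_\mT:=\|\mT\bu\|$. Define
\[
\Pi:=2\mT\mR(\mR^*\mT\mR)^{-1}\mR^*-\Id,\qquad
\mG:=\mT\mB(\mA-i\mB^*\mT\mB)^{-1}\mB^*,\qquad \mS:=\Id+2i\mG .
\]
With $\bff:=-2i\Pi\mT\mB(\mA-i\mB^*\mT\mB)^{-1}\bl$, the GOSM formulation is
\begin{equation}\label{eq:skel}
\boxed{\ \text{Find }\bp\in\cH\text{ such that }\mL\bp=\bff,
\quad\text{where }\mL:=\Id+\Pi\mS.\ }
\end{equation}
We take the following facts from \cite[\S4 and Lemma 5.2]{C26}.
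\begin{itemize}
\item[\textbf{a)}] The local operator $\mA-i\mB^*\mT\mB$ is invertible for all
$\kappa>0$ and $\kappa_*\ge0$, and $\mK:=\mS-i\Id$ is compact. Note that
$\mK=2i(\mG-g\,\Id)$ with $g:=(1+i)/2$.
\item[\textbf{b)}] The operator $(\Id+\Pi)/2$ is the orthogonal projection onto
the range of $\mT\mR$. Hence $\mL_\infty:=\Id+i\Pi$ is $\sqrt2$ times a unitary
operator. Its inverse $(\Id-i\Pi)/2$ is the \emph{first order preconditioner}.
\item[\textbf{c)}] Equation \eqref{eq:skel} is equivalent to \eqref{eq:bvp},
and $\mL$ is invertible. We set $\gs:=\|\mL^{-1}\|^{-1}$.
\end{itemize}

Consider a tuple $\bw\in\mathbb H(\Omega)$ of local solutions of
$\Delta w_j+\kappa^2w_j=0$. Its \emph{Cauchy data} $(\bu,\bq)$ are defined by
$\bu=\mB\bw$ and $\mA\bw=\mB^*\bq$. By \textbf{a)}, the map
$\bw\mapsto\bp:=\bq-i\mT\bu$ is a bijection onto $\cH$, and $\mG\bp=\mT\bu$.
Since $\Im\langle\bq,\overline\bu\rangle=-\langle\mM\bu,\overline\bu\rangle$,
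we obtain
\begin{equation}\label{eq:cauchy}
\mS\bp=\bq+i\mT\bu,\qquad \mK\bp=(1-i)(\bq-\mT\bu),\qquad
\|\bp\|^2=\|\bq\|^2+\|\bu\|_\mT^2+2\langle\mM\bu,\overline\bu\rangle .
\end{equation}

We write $\mG_0,\mS_0$ for the operators $\mG,\mS$ obtained with $\kappa_*=0$
and the same $\mT$. Absorption is described by
\[
\mD:=\mM\mT^{-1},\qquad\delta_j:=\sigma_j(\mD).
\]
This operator is block diagonal, compact, self-adjoint and non-negative on
$\cH$. The $\delta_j$ are the eigenvalues of the local problems
$\mM\bu=\delta\,\mT\bu$.

\begin{lem}\label{lem:energy}
We have $\mG-\mG_0=i\mG_0\mD\mG=i\mG\mD\mG_0$. Moreover, for all
$\bp,\bh\in\cH$ and $\bv:=\mG(\bp+\mD^{1/2}\bh)$,
\begin{gather}
\|\bp+2i\bv\|^2+\|\bh+2i\mD^{1/2}\bv\|^2=\|\bp\|^2+\|\bh\|^2,\label{eq:ports}\\
\|\mS\bp\|^2+4\|\mD^{1/2}\mG\bp\|^2=\|\bp\|^2,\label{eq:defect}\\
2\Re(\mL\bp,\bp)=\|\mL\bp\|^2+4\|\mD^{1/2}\mG\bp\|^2
=\|\mL^\dagger\bp\|^2+4\|\mD^{1/2}\mG^\dagger\Pi\bp\|^2.\label{eq:coer}
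\end{gather}
\end{lem}

\begin{pf}
The first assertion is the resolvent identity. Next, test the equation
$(\mA-i\mB^*\mT\mB)\bw=\mB^*(\bp+\mD^{1/2}\bh)$ with $\overline\bw$ and take
imaginary parts. As $\bv=\mT\mB\bw$, this gives
\[
\Im(\bv,\bp+\mD^{1/2}\bh)=\|\bv\|^2+\|\mD^{1/2}\bv\|^2 .
\]
Expanding the squares yields \eqref{eq:ports}, and \eqref{eq:defect} is the
case $\bh=0$. Since $\mA$ is symmetric and $\mT$ is real symmetric, we have
$\mG^\dagger\bp=\overline{\mG\overline\bp}$ and
$\mS^\dagger\bp=\overline{\mS\overline\bp}$. Conjugation is an isometry that
commutes with $\mD$, so \eqref{eq:defect} also holds for
$\mS^\dagger,\mG^\dagger$. Finally, any bounded operator $\mX$ satisfies
$2\Re(\bp+\mX\bp,\bp)=\|\bp+\mX\bp\|^2+\|\bp\|^2-\|\mX\bp\|^2$. The choices
$\mX=\Pi\mS$ and $\mX=\mS^\dagger\Pi$ give \eqref{eq:coer}.
\end{pf}

The proof also shows that $\mS_0$ is unitary and that $\|\mS\|\le1$, whence
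$\|\mG\|,\|\mG_0\|\le1$.

\section{Residual bound for GMRes}\label{sec:gmres}

We use right preconditioning. Given a preconditioner $\mP$ and an initial guess
$\bp_0$ with residual $\br_0=\bff-\mL\bp_0$, GMRes \cite{SS} selects
\[
\bp_n\in\bp_0+\mP\,\mathrm{span}\{(\mL\mP)^k\br_0,\ 0\le k<n\}
\]
so that the true residual $\br_n=\bff-\mL\bp_n$ has least norm. Thus
$\|\br_n\|$ is the distance from $\br_0$ to the span of
$\mX\br_0,\dots,\mX^n\br_0$, where $\mX=\mL\mP$. We need the following form of
the estimate of Moret \cite{Mor}.

\begin{lem}\label{lem:moret}
Let $\mX$ be an invertible operator on a Hilbert space, with $\mX-\Id$ compact.
For any vector $\br_0$,
\[
\mathrm{dist}\big(\br_0,\mathrm{span}\{\mX\br_0,\dots,\mX^n\br_0\}\big)
\le\|\br_0\|\prod_{j=1}^n\sigma_j(\Id-\mX^{-1}).
\]
\end{lem}

\begin{pf}
Put $\bv_k=\mX^k\br_0$ and call $\rho$ the distance. If $\bv_1,\dots,\bv_n$ are
linearly dependent, applying a negative power of $\mX$ to a dependence relation
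shows that $\rho=0$. Otherwise, write
\[
\rho\,\|\bv_1\wedge\dots\wedge\bv_n\|=\|\bv_0\wedge\dots\wedge\bv_n\|
=\|\bv_0\wedge(\bv_1-\bv_0)\wedge\dots\wedge(\bv_n-\bv_{n-1})\|.
\]
Since $\bv_k-\bv_{k-1}=(\Id-\mX^{-1})\bv_k$, the last term is at most
$\|\bv_0\|\,\|\bv_1\wedge\dots\wedge\bv_n\|\prod_{j\le n}\sigma_j(\Id-\mX^{-1})$.
\end{pf}

\section{Preconditioning strategy}\label{sec:prec}

\subsection{Tuned impedance}

We first choose the impedance so that $\mS_0-i\Id$ has finite rank. Let
$\mS_{0,+}$ be the operator $\mS_0$ associated with $\mT=\mT_+$. It is unitary
and block diagonal, and $\mS_{0,+}-i\Id$ is compact. Its eigenspaces are stable
under conjugation, because
$\mS_{0,+}\overline\bp=\overline{\mS_{0,+}^\dagger\bp}$. So there is a real
$\mT_+$-orthonormal basis $(\be_k)$ of $\mathbb H(\Sigma)$, each $\be_k$
belonging to a single subdomain, such that
\[
\mS_{0,+}\mT_+\be_k=\frac{\nu_k+i}{\nu_k-i}\,\mT_+\be_k,\qquad
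\nu_k\in\RR\cup\{\infty\},\qquad\nu_k\to1 .
\]
For finite $\nu_k$, apply \eqref{eq:cauchy} to $\bp=(\nu_k-i)\mT_+\be_k$. It
shows that $(\be_k,\nu_k\mT_+\be_k)$ are Cauchy data for $\mA_0$. Thus the
$\nu_k$ are the eigenvalues of the local Helmholtz Dirichlet-to-Neumann maps
relative to $\mT_+$. The value $\infty$ accounts for local Dirichlet
resonances. The set $I:=\{k:\ \nu_k\notin[1/2,2]\}$ is finite, and we define
\begin{equation}\label{eq:tuned}
\mT_\circ\be_k:=\begin{cases}\mT_+\be_k&\text{if }k\in I,\\
\nu_k\mT_+\be_k&\text{if }k\notin I,\end{cases}
\qquad\qquad Y_0:=\mathrm{span}\{\mT_+\be_k,\ k\in I\}.
\end{equation}
Only the modes $k\in I$ have to be computed. On their orthogonal complement,
applying $\mT_\circ$ amounts to local Helmholtz solves.

\begin{lem}\label{lem:tuned}
The impedance $\mT_\circ$ is admissible,
$\frac12\mT_+\le\mT_\circ\le2\mT_+$, and
$\dim Y_0\le\cN(1/2,\mS_{0,+}-i\Id)$. If $\mT=\mT_\circ$ and $\mF$ is an
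orthogonal projection of $\cH$ that vanishes on $Y_0$, then
$\mG_0\mF=\mF\mG_0=g\mF$.
\end{lem}

\begin{pf}
The first two assertions follow from \eqref{eq:tuned} and $\nu_k\to1$. For
$\nu\notin[1/2,2]$ we have
\[
\Big|\frac{\nu+i}{\nu-i}-i\Big|^2=2-\frac{4\nu}{1+\nu^2}>\frac25>\frac14,
\]
which bounds $\dim Y_0$. Now take $\mT=\mT_\circ$. For $k\notin I$, the pair
$(\be_k,\mT_\circ\be_k)$ forms Cauchy data for $\mA_0$, so
$(\mS_0-i\Id)\mT_\circ\be_k=0$ by \eqref{eq:cauchy}. These vectors
$\mT_\circ\be_k$ form an orthogonal basis of $Y_0^\perp$. Hence $\mS_0=i\Id$ on
$Y_0^\perp$ and, by unitarity, $\mS_0^\dagger=-i\Id$ on $Y_0^\perp$. Therefore
$\mS_0\mF=\mF\mS_0=i\mF$, which is the last assertion.
\end{pf}

\begin{rem}
Passing from $\mT_+$ to $\mT_\circ$ does not make \eqref{eq:skel} better
conditioned, nor does it weaken the residual norm. Indeed, suppose that
$\mA\bw=\mB^*\bq+\bl$, and set $\bu=\mB\bw$ and $\bp=\bq-i\mT\bu$. Then
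$\mL\bp-\bff=(\Id+\Pi)\bq-i(\Id-\Pi)\mT\bu$, so that
\[
\tfrac14\|\mL\bp-\bff\|^2=\sup_{v\ne0}\frac{|\langle\bq,\mR v\rangle|^2}{\|\mR v\|_\mT^2}
+\inf_v\|\bu-\mR v\|_\mT^2 .
\]
The residual norms of a given $\bw$ for the two impedances therefore agree
within a factor $\sqrt2$. Taking $\bl=0$ and using \eqref{eq:cauchy}, the two
values of $\gs$ agree within a factor $2$.
\end{rem}

\subsection{Deflated preconditioner}

In this subsection $\mT=\mT_\circ$. Fix $\tau\in(0,1/3]$. Let $Y_1$ be the span
of the $s:=\cN(\tau,\mD)$ eigenvectors of $\mD$ with eigenvalue larger than
$\tau$. Our coarse space is
\begin{equation}\label{eq:Z}
Z:=(Y_0+Y_1)+\Pi(Y_0+Y_1).
\end{equation}
Let $\mE$ be the orthogonal projection onto $Z$, and $\mF:=\Id-\mE$. Since
$\Pi Z=Z$, both commute with $\Pi$ and with $\mL_\infty$. By \eqref{eq:coer},
the Galerkin operator $\mE\mL|_Z$ is invertible. We set
\begin{equation}\label{eq:P}
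\boxed{\ \mQ:=(\mE\mL|_Z)^{-1}\mE,\qquad\mP:=\mQ+(\Id-\mQ\mL)\mL_\infty^{-1}.\ }
\end{equation}
This is the usual multiplicative combination of a coarse solve with the first
order preconditioner. Note that $\mP-\mL_\infty^{-1}$ has rank at most
$\dim Z$.

From $\mE\mL\mQ=\mQ\mL\mE=\mE$ we see that $\mL-\mL\mQ\mL$ vanishes on $Z$ and
takes its values in $Z^\perp$. Let $\widehat\mL:Z^\perp\to Z^\perp$ be its
restriction, which is the Schur complement of the coarse block. Put also
$\mC:=\mD^{1/2}\mF$. As $Y_1\subset Z$,
\begin{equation}\label{eq:C}
\sigma_j(\mC)^2\le\delta_{s+j}\le\tau\qquad\text{for all }j\ge1 .
\end{equation}
The next lemma is the central step. It shows that $\widehat\mL$ is close to
$\mL_\infty$ however large $\|\mQ\|$ may be.

\begin{lem}\label{lem:schur}
There is an operator $\Theta$ on $\cH$ with $\|\Theta\|\le1$ such that
$\widehat\mL=\mL_\infty-i\Pi\mC^\dagger\Theta\mC$ on $Z^\perp$. In particular
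$\widehat\mL$ is invertible, $\|\widehat\mL\|\le2$ and
$\|\widehat\mL^{-1}\|\le1$.
\end{lem}

\begin{pf}
Lemmas \ref{lem:energy} and \ref{lem:tuned} give $\mF\mG=g\mF+ig\mF\mD\mG$ and
$\mG\mF=g\mF+ig\mG\mD\mF$. Since $\mK=2i(\mG-g\,\Id)$ and $2g^2=i$, it follows
that
\begin{equation}\label{eq:FK}
\mF\mK=-2g\,\mF\mD\mG,\qquad\mK\mF=-2g\,\mG\mD\mF,\qquad
\mF\mK\mF=-i\mF(\mD+i\mD\mG\mD)\mF .
\end{equation}
We have $\mL=\mL_\infty+\Pi\mK$ and $\mF\mL_\infty\mQ=\mQ\mL_\infty\mF=0$.
Hence $\widehat\mL=\mL_\infty+\Pi(\mF\mK\mF-\mF\mK\mQ\Pi\mK\mF)$ on $Z^\perp$.
Inserting \eqref{eq:FK} gives the announced formula with
\[
\Theta:=\Id+i\mD^{1/2}\mG\mD^{1/2}+2\,\mD^{1/2}\mG\mQ\Pi\mG\mD^{1/2}.
\]
To bound $\Theta$, take $\bh\in\cH$ and set
\[
\bz:=-2i\mQ\Pi\mG\mD^{1/2}\bh\in Z,\qquad\bv:=\mG(\bz+\mD^{1/2}\bh).
\]
Then $\bh+2i\mD^{1/2}\bv=(2\Theta-\Id)\bh$. Moreover
$\bz+2i\bv=\mS\bz+2i\mG\mD^{1/2}\bh$, so that
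\[
\bz+\mE\Pi(\bz+2i\bv)=\mE\mL\bz+2i\mE\Pi\mG\mD^{1/2}\bh=0 .
\]
This implies $\|\bz\|\le\|\bz+2i\bv\|$. The energy identity \eqref{eq:ports}
with $\bp=\bz$ now yields $\|(2\Theta-\Id)\bh\|\le\|\bh\|$. Thus
$\|\Theta\|\le1$.

By \eqref{eq:C}, the operator $\widehat\mL$ is within distance $\tau\le1/3$ of
$\sqrt2$ times a unitary operator of $Z^\perp$. So
$\|\widehat\mL\|\le\sqrt2+\tau\le2$ and
$\|\widehat\mL^{-1}\|\le1/(\sqrt2-\tau)\le1$.
\end{pf}

The same structure controls the stability of the coarse problem.

\begin{lem}\label{lem:Q}
We have $\|\mF\mL\mQ\|^2\le\tau\|\mQ\|$ and $\|\mQ\|\le1/((1-\tau)\gs)$.
\end{lem}

\begin{pf}
For $\bz=\mQ\bh$ we have
$\Re(\mL\bz,\bz)=\Re(\bh,\bz)\le\|\mQ\|\,\|\bh\|^2$. The same bound holds for
$\bz=\mQ^\dagger\bh$, because then $\bz\in Z$ and
$\mE\mL^\dagger\bz=\mE\bh$. The two identities in \eqref{eq:coer} give
\[
\|\mD^{1/2}\mG\mQ\|^2\le\tfrac12\|\mQ\|,\qquad
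\|\mQ\Pi\mG\mD^{1/2}\|^2=\|\mD^{1/2}\mG^\dagger\Pi\mQ^\dagger\|^2\le\tfrac12\|\mQ\|.
\]
By \eqref{eq:FK}, $\mF\mL\mQ=-2g\,\Pi\mC^\dagger\mD^{1/2}\mG\mQ$ and
$\mQ\mL\mF=-2g\,\mQ\Pi\mG\mD^{1/2}\mC$. As $|2g|^2=2$, both operators have
squared norm at most $\tau\|\mQ\|$. Block inversion with respect to
$Z\oplus Z^\perp$ reads
\[
\mE\mL^{-1}\mE=\mQ+(\mQ\mL\mF)\,\widehat\mL^{-1}\,(\mF\mL\mQ).
\]
With Lemma \ref{lem:schur} we conclude that $\|\mQ\|\le1/\gs+\tau\|\mQ\|$.
\end{pf}

We can now state the main result.

\begin{thm}\label{thm:main}
Assume that \eqref{eq:bvp} is uniquely solvable. Take $\mT=\mT_\circ$ and
$\tau\in(0,1/3]$, and define $Z,\mQ,\mP$ by \eqref{eq:Z} and \eqref{eq:P}.
Given any $\bp_{\rm in}\in\cH$, put $\br_{\rm in}:=\bff-\mL\bp_{\rm in}$ and
$\bp_0:=\bp_{\rm in}+\mQ\br_{\rm in}$. Then GMRes for \eqref{eq:skel},
preconditioned by $\mP$ and started at $\bp_0$, satisfies
\begin{equation}\label{eq:main}
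\|\br_n\|\le\|\br_0\|\prod_{j=1}^n\delta_{s+j}\le\tau^n\|\br_0\|
\qquad\text{for all }n\ge1 .
\end{equation}
In addition, if $\bp$ is the solution of \eqref{eq:skel},
\begin{equation}\label{eq:init}
\|\br_0\|\le2\|\bp-\bp_{\rm in}\|\qquad\text{and}\qquad
\|\br_0\|\le(1+2\tau/\gs)^{1/2}\|\br_{\rm in}\| .
\end{equation}
\end{thm}

\begin{pf}
The residual $\br_0=(\Id-\mL\mQ)\br_{\rm in}$ lies in $Z^\perp$. On this space
$\mQ=0$, so $\mL\mP$ restricts to the invertible operator
$\mX:=\widehat\mL\mL_\infty^{-1}$ of $Z^\perp$. By Lemma \ref{lem:schur},
\[
\Id-\mX^{-1}=(\widehat\mL-\mL_\infty)\widehat\mL^{-1}
=-i\Pi\mC^\dagger\Theta\mC\,\widehat\mL^{-1},
\]
where $\Pi$, $\Theta$ and $\widehat\mL^{-1}$ are contractions. Hence
$\prod_{j\le n}\sigma_j(\Id-\mX^{-1})\le\prod_{j\le n}\sigma_j(\mC)^2$.
Estimate \eqref{eq:main} follows from \eqref{eq:C} and Lemma \ref{lem:moret}.

Next, $\br_0=(\mL-\mL\mQ\mL)(\bp-\bp_{\rm in})=\widehat\mL\mF(\bp-\bp_{\rm in})$,
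which gives the first bound in \eqref{eq:init}. We also have
$\br_0=\mF\br_{\rm in}-\mF\mL\mQ\mE\br_{\rm in}$, so
$\|\br_0\|^2\le(1+\|\mF\mL\mQ\|^2)\|\br_{\rm in}\|^2$ by the Cauchy--Schwarz
inequality. Lemma \ref{lem:Q} gives the second bound.
\end{pf}

Convergence is superlinear because $\delta_j\to0$. With $\bp_{\rm in}=0$ we get
$\|\br_n\|\le2\tau^n\|\bp\|$, an estimate from which $\gs$ is entirely absent.
If $\kappa_*=0$, then $\mD=0$ and the first iterate is exact.

\subsection{Preconditioner for an arbitrary impedance}

Suppose now that the admissible impedance $\mT$ is imposed. As in \cite{C26},
let $\mS_r$ be any bounded operator such that $\mS_r-i\Id$ has rank $r$. Split
$\mL\mL_\infty^{-1}=\Id+\mX_r+\mY$ with
\[
\mX_r:=\Pi(\mS_r-i\Id)\mL_\infty^{-1},\qquad\mY:=\Pi(\mS-\mS_r)\mL_\infty^{-1}.
\]
For an integer $m\ge0$, define
\begin{equation}\label{eq:Pm}
\boxed{\ \mW_m:=\sum_{k=0}^m(-\mY)^k\mX_r,\qquad
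\mP_m:=\mL_\infty^{-1}(\Id+\mW_m)^{-1}.\ }
\end{equation}
For $m=0$ this is the preconditioner $(\Id+\Pi\mS_r)^{-1}$ of \cite{C26}. For
every $m$, the operator $\mW_m$ has rank at most $r$, and it is assembled by
applying $\mY$ successively $m$ times to $r$ vectors. By the Woodbury formula,
an application of $\mP_m$ then costs no more than one of $\mP_0$.

\begin{thm}\label{thm:any}
Assume that \eqref{eq:bvp} is uniquely solvable, that $\mT$ is admissible, and
that $\mu:=\|\mS-\mS_r\|<\sqrt2$. Choose $m$ such that
$(\mu/\sqrt2)^m\le\gs/4$. Then $\mP_m$ is well defined, and GMRes
preconditioned by $\mP_m$ satisfies, for any initial guess,
\[
\|\br_n\|\le\|\br_0\|\prod_{j=1}^n\frac{2\,\sigma_j(\mS-\mS_r)}{\sqrt2-\mu}.
\]
\end{thm}

\begin{pf}
We have $\sigma_j(\mY)=\sigma_j(\mS-\mS_r)/\sqrt2$, so $\|\mY\|=\mu/\sqrt2<1$.
Put $\mathrm J:=(-\mY)^m\Pi(\mS_r-i\Id)\mL^{-1}$. Since
$\|\mS_r-i\Id\|\le2+\mu<4$, the choice of $m$ gives $\|\mathrm J\|\le1$. The
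sum in \eqref{eq:Pm} telescopes:
\[
(\Id+\mY)(\Id+\mW_m)=\Id+\mY+\mX_r+\mY(-\mY)^m\mX_r
=(\Id+\mY\mathrm J)\,\mL\mL_\infty^{-1}.
\]
Thus $\Id+\mW_m$ is invertible, and
$(\mL\mP_m)^{-1}=(\Id+\mY)^{-1}(\Id+\mY\mathrm J)$. Consequently
\[
\Id-(\mL\mP_m)^{-1}=(\Id+\mY)^{-1}\,\mY\,(\Id-\mathrm J).
\]
The $j$-th singular value of this operator is at most
$2\sigma_j(\mY)/(1-\|\mY\|)$, and Lemma \ref{lem:moret} concludes the proof.
\end{pf}

\begin{rem}\label{rem:old}
Let us quantify the cost of the condition $\mu<\gs$ in \eqref{eq:old}, assuming
$\gs\le1/2$. On $V:=\ker(\mS_r-i\Id)$ it implies $\|\mK\bp\|\le\gs\|\bp\|$.
Hence $\|\mG\bp\|\ge(2^{-1/2}-1/4)\|\bp\|$ and, by \eqref{eq:defect},
$4\|\mD^{1/2}\mG\bp\|^2\le2\gs\|\bp\|^2$. So $(\mD\bv,\bv)\le3\gs\|\bv\|^2$ on
$\mG V$. This space has codimension $r$, because $\mG$ is Fredholm of index
zero and injective on $V$. Therefore $\delta_{r+1}\le3\gs$.

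Now let $\kappa_*=\kappa\ge1$ and $\mT\le2\mT_+$, and let $c>0$ denote
constants that depend only on $\Omega$. For $h\le c/\kappa$, consider
$ch^{1-d}$ bump functions of radius $h$, centered on $\partial\Omega$ and with
disjoint supports. On their span,
\[
\frac{\langle\mM\mR v,\overline{\mR v}\rangle}{\|\mR v\|_\mT^2}\ge
\frac{\kappa\|v\|^2_{L^2(\partial\Omega)}}{2\|v\|^2_{H^1(\Omega)}}\ge c\kappa h .
\]
Taking for $h$ a fixed multiple of $\gs/\kappa$, we find that $\mu<\gs$ forces
$r\ge c(\kappa/\gs)^{d-1}$ as soon as $\gs\le c$.
\end{rem}

\section{Dimension of the coarse space}\label{sec:dim}

\subsection{Upper bound}

Let $H_j:=\mathrm{diam}\,\Omega_j$. In this subsection, $C$ denotes constants
that depend only on $d$ and on a common bound for the Lipschitz characters of
the rescaled domains $\Omega_j/H_j$. This is what we mean by shape regularity.
For $\omega=\Omega_j$ and $H=H_j$, we use three standard facts.
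\begin{itemize}
\item There is a linear extension operator $\mathcal E$ \cite[Chap.~VI]{Ste}
with $\|\mathcal Ev\|_{L^2(\RR^d)}\le C\|v\|_{L^2(\omega)}$ and
$\|\nabla\mathcal Ev\|_{L^2(\RR^d)}\le C(\|\nabla v\|_{L^2(\omega)}+H^{-1}\|v\|_{L^2(\omega)})$.
The last term can be dropped if $\int_\omega v=0$.
\item For $h\le H$, the $h$-neighbourhood of $\partial\omega$ meets at most
$C(H/h)^{d-1}$ cubes of a grid of side $h$.
\item If $v$ has zero mean on a cube $Q$ of side $h\le H$, then
$h^{-2}\|v\|^2_{L^2(Q)}+h^{-1}\|v\|^2_{L^2(\partial\omega\cap Q)}\le C\|\nabla v\|^2_{L^2(Q)}$.
\end{itemize}
We begin with the absorption modes, for which the usual Steklov count applies.

\begin{lem}\label{lem:D}
If $\mT\ge\frac12\mT_+$ and $t>0$, then
$\cN(t,\mD)\le C\sum_{j:\,\Gamma_j\cap\partial\Omega\ne\emptyset}(1+\kappa_*H_j/t)^{d-1}$.
\end{lem}

\begin{pf}
We may assume $\kappa_*>0$ and consider one subdomain $\omega$ touching
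$\partial\Omega$. Let $\phi$ be the lifting of
$u\in H^{1/2}(\partial\omega)$. Require that $\int_\omega\phi=0$, and that
$\mathcal E\phi$ has zero mean on each grid cube of side $h\le H$ meeting
$\partial\omega$. Under these $C(H/h)^{d-1}$ linear conditions,
\[
\kappa_*\|u\|^2_{L^2(\partial\omega)}\le C\kappa_*h\|\nabla\phi\|^2_{L^2(\omega)}
\le C\kappa_*h\|u\|_\mT^2 .
\]
It remains to take $h=\min(H,t/(C\kappa_*))$.
\end{pf}

For the propagative modes, compactness of $H^1\subset L^2$ alone would lead to
the volume order $(\kappa H)^d$. To reach the surface order we use the weak
type estimate for triangular truncation, see \cite[Chap.~III]{GK} and
\cite{DDPS}. It states that, for mutually orthogonal projections
$\mE_1,\dots,\mE_N$ and a trace class operator $\mX$,
\[
\cN\Big(t,\sum_{k<l}\mE_l\mX\mE_k\Big)\le C_0\|\mX\|_{\mathcal C_1}/t
\]
with an absolute constant $C_0$. Suppose that $\mX$ acts on $L^2(\RR^d)$ with
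kernel $X(x,y)$, and let $\mX_<$ be the operator with kernel
$1_{y_d<x_d}X(x,y)$. Cutting $\RR^d$ into thinner and thinner slabs and passing
to the limit in Hilbert--Schmidt norm gives
\begin{equation}\label{eq:tri}
\cN(t,\mX_<)\le C_0\|\mX\|_{\mathcal C_1}/t .
\end{equation}

\begin{lem}\label{lem:S}
For $0<t\le1$, we have
$\cN(t,\mS_{0,+}-i\Id)\le Ct^{-d}\sum_j(1+\kappa H_j)^{d-1}$.
\end{lem}

\begin{pf}
We treat one subdomain $\omega$. A dilation reduces the problem to $\kappa=1$,
with $H$ standing for $\kappa H_j$. For $p\in H^{-1/2}(\partial\omega)$, let
$w$ be the local Helmholtz solution whose Cauchy data $u=w|_{\partial\omega}$,
$q=\partial_nw$ satisfy $q-i\mT_+u=p$. By \eqref{eq:cauchy},
$\|p\|^2=\|q\|^2+\|u\|^2_{\mT_+}$.

\smallskip\noindent\emph{Step 1: reduction to a boundary layer.}
Let $U:=\{x\in\omega:\ \mathrm{dist}(x,\partial\omega)<1\}$. Take a smooth
function $\chi$ on $\RR^d$ with $\|\chi\|_{C^2}\le C$, equal to $1$ within
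distance $1/4$ of $\partial\omega$ and to $0$ beyond distance $3/4$. For any
lifting $\phi$, Green's formula gives
\begin{align*}
\langle q-\mT_+u,\phi|_{\partial\omega}\rangle
&=\int_\omega\big(\nabla w\cdot\nabla(\chi\phi)-\chi w\phi\big)
-\int_\omega\big(\nabla\phi\cdot\nabla(\chi w)+\chi w\phi\big)\\
&=-\int_Uw\,\big(2\chi\phi+2\nabla\chi\cdot\nabla\phi+\phi\Delta\chi\big).
\end{align*}
With \eqref{eq:cauchy} we obtain $\|(\mS_{0,+}-i\Id)p\|\le C\|w\|_{L^2(U)}$.
So it suffices to prove that the map $p\mapsto w|_U\in L^2(U)$ has at most
$Ct^{-d}(1+H)^{d-1}$ singular values above $t$, for all $t\le1$.

\smallskip\noindent\emph{Step 2: the case $H\le1$.}
Require $\mathcal Ew$ to have zero mean on the $C\varepsilon^{-d}$ cubes of
side $\varepsilon H$ that meet $\omega$. Then
$\|w\|_{L^2(\omega)}\le C\varepsilon\|w\|_{H^1(\omega)}$. On the other hand,
\[
\|w\|^2_{H^1(\omega)}=2\|w\|_{L^2(\omega)}^2+\langle q,\overline u\rangle
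\le2\|w\|_{L^2(\omega)}^2+\|p\|^2 .
\]
If $\varepsilon$ is a small multiple of $t$, we get
$\|w\|_{L^2(\omega)}\le t\|p\|$ as desired. From now on $H>1$, so that
$|U|\le CH^{d-1}$.

\smallskip\noindent\emph{Step 3: frequencies away from the unit sphere.}
Let $\phi_1,\phi_2$ be the liftings of $u$ and $\mT_+^{-1}q$, and put
$v:=\chi\phi_1$. Extend $z:=w-v\in H_0^1(\omega)$ by zero, and set
$\zeta:=-(\Delta+1)z$ on $\RR^d$. For any test function $\varphi$,
\[
\langle\zeta,\varphi\rangle=\int_\omega\nabla\phi_2\cdot\nabla(\chi\varphi)
+\phi_2\chi\varphi-\nabla v\cdot\nabla\varphi+v\varphi\,dx .
\]
Hence $\zeta=\zeta_0+\sum_{k=1}^d\partial_k\zeta_k$, where each $\zeta_k$ is
linear in $p$, vanishes outside $U$, and satisfies
$\|\zeta_k\|_{L^2}\le C\|p\|$.

The $2d$ open sets $\{\pm\xi_k>0,\ \sum_{l\ne k}\xi_l^2<1\}$ cover the unit
sphere. Fix a smooth partition of unity $1=\psi_0+\psi_1+\dots+\psi_{2d}$ on
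$\RR^d$, where $\psi_0$ vanishes near the sphere and every other $\psi_l$ is
compactly supported in one of these sets. Define $z_l$ through its Fourier
transform $\hat z_l=\psi_l\hat z$. Then
\begin{equation}\label{eq:split}
w|_U=(\mathcal Ev+z_0)|_U+\sum_{l=1}^{2d}z_l|_U .
\end{equation}
Since $\hat z_0=\psi_0\hat\zeta/(|\xi|^2-1)$, we have
$\|\mathcal Ev+z_0\|_{H^1(\RR^d)}\le C\|p\|$. Require this function to have
zero mean on the $C\varepsilon^{-d}H^{d-1}$ cubes of side $\varepsilon\le1$
that meet $U$. Its $L^2(U)$ norm is then at most $C\varepsilon\|p\|$. So the
first term of \eqref{eq:split} has at most $Ct^{-d}H^{d-1}$ singular values
above $t$.

\smallskip\noindent\emph{Step 4: frequencies near the unit sphere.}
Write $\xi=(\xi',\xi_d)$. By symmetry we may suppose that $\psi_l$ is supported
in $\{\xi_d>0,\ |\xi'|<1\}$. Put $\rho(\xi'):=\sqrt{1-|\xi'|^2}$, let $b$ be
the Schwartz function with $\hat b=\psi_l/(\xi_d+\rho)$, and let
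$\eta:=b*\zeta$. Because $z$ has compact support, $z_l$ and $\eta$ are Schwartz
functions. They satisfy $(\xi_d-\rho)\hat z_l=\hat\eta$. For each $\xi'$ this
is a first order differential equation in $x_d$. Integrating it from $-\infty$
gives
\[
z_l(x)=\int_{y_d<x_d}k(x-y)\eta(y)\,dy,\qquad
k(x):=\frac{i}{(2\pi)^{d-1}}\int_{|\xi'|<1}e^{i(x'\cdot\xi'+x_d\rho(\xi'))}d\xi'.
\]
Let $\beta:=|b|+\sum_{k}|\partial_kb|$ and $\varpi:=(\beta*1_U)^{1/2}$. The
weight $\varpi$ is positive unless $b=0$, since $b$ is analytic, and
$\|\varpi\|_{L^2}^2\le C|U|$. The Cauchy--Schwarz inequality gives
$|\eta|^2\le\varpi^2\,\big(\beta*(\sum_k|\zeta_k|)^2\big)$, hence
$\|\eta/\varpi\|_{L^2}\le C\|p\|$.

Let $\mX$ be the operator with kernel $1_U(x)k(x-y)\varpi(y)$, so that
$1_Uz_l=\mX_<(\eta/\varpi)$. By the definition of $k$, it is a product of two
Hilbert--Schmidt operators factoring through $L^2(\{|\xi'|<1\})$. Therefore
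\[
\|\mX\|_{\mathcal C_1}\le C|U|^{1/2}\|\varpi\|_{L^2}\le CH^{d-1}.
\]
By \eqref{eq:tri}, the map $p\mapsto z_l|_U$ has at most $CH^{d-1}/t$ singular
values above $t$. Applying the subadditivity of $\cN$ to \eqref{eq:split} ends
the proof.
\end{pf}

\begin{cor}\label{cor:dim}
For shape regular subdomains, the coarse space of Theorem \ref{thm:main}
satisfies
\[
\dim Z\le C\sum_{j=1}^J(1+\kappa H_j)^{d-1}
+C\sum_{j:\,\Gamma_j\cap\partial\Omega\ne\emptyset}(1+\kappa_*H_j/\tau)^{d-1}.
\]
If moreover $\kappa_*\le\kappa$, then the rate $\|\br_n\|\le5^{-n}\|\br_0\|$ is
attained with at most $C\sum_j(1+\kappa H_j)^{d-1}$ coarse vectors, both in
Theorem \ref{thm:main} and in Theorem \ref{thm:any} with $\mT=\mT_+$.
\end{cor}

\begin{pf}
We have $\dim Z\le2(\dim Y_0+s)$, so the first claim follows from Lemmas
\ref{lem:tuned}, \ref{lem:D} and \ref{lem:S}. In Theorem \ref{thm:main}, take
$\tau=1/5$. In Theorem \ref{thm:any}, take for $\mS_r-i\Id$ the truncated
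singular value decomposition of $\mK$ of rank $r=\cN(1/8,\mK)$. Then
$2\mu/(\sqrt2-\mu)<1/5$. Since $\mS-\mS_0=-2\mG_0\mD\mG$, we have
$r\le\cN(1/16,\mS_{0,+}-i\Id)+\cN(1/32,\mD)$, and the same lemmas apply.
\end{pf}

\subsection{Lower bound}

The obstruction to a smaller coarse space comes from local solutions on which
the Helmholtz form is non-positive, since no positive impedance can reproduce
their Neumann traces. We construct such solutions as superpositions of plane
waves. This idea goes back to Friedlander \cite{Fri}, and Safarov and Filonov
\cite{SF} made it quantitative with the exponent $d-3$. We need the exponent
$d-1$.

\begin{lem}\label{lem:neg}
Let $\omega$ be a bounded Lipschitz domain of diameter $H$. There is
$c_\omega>0$, depending only on $\omega$ up to similarity, with the following
property. For every $\kappa>0$ there is a space of dimension at least
$c_\omega(1+\kappa H)^{d-1}$ of solutions $w\in H^1(\omega)$ of
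$\Delta w+\kappa^2w=0$, on which $\int_\omega|\nabla w|^2-\kappa^2|w|^2\,dx\le0$.
\end{lem}

\begin{pf}
Scale so that $H=1$. One plane wave spans a space with the required sign, so we
only need to treat large $\kappa$. Constants may depend on $\omega$ in this
proof. On the cap $\mathbb S:=\{|\theta|=1,\ \theta_1>1/2\}$, associate with
$a\in L^2(\mathbb S)$ the solution
$w_a(x):=\int_{\mathbb S}a(\theta)e^{i\kappa x\cdot\theta}d\theta$. Define a
self-adjoint operator $\mathcal A$ on $L^2(\mathbb S)$ by
\[
(\mathcal Aa,a')=\int_\omega\nabla w_a\cdot\nabla\overline{w_{a'}}
-\kappa^2w_a\overline{w_{a'}}\,dx=\frac12\int_\omega\Delta(w_a\overline{w_{a'}})\,dx .
\]
It is the difference of two non-negative operators that have the same trace
$\kappa^2|\omega||\mathbb S|$, so its trace is zero. If it has $N$ negative
eigenvalues, it follows that
$\frac12\|\mathcal A\|_{\mathcal C_1}\le\sqrt N\|\mathcal A\|_{\mathcal C_2}$.
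The map $a\mapsto w_a$ is injective on the negative spectral subspace. It thus
suffices to prove, for large $\kappa$,
\begin{equation}\label{eq:two}
\|\mathcal A\|_{\mathcal C_2}^2\le C\kappa^{3-d}\qquad\text{and}\qquad
\|\mathcal A\|_{\mathcal C_1}\ge c\kappa .
\end{equation}

\noindent\emph{Step 1: the Hilbert--Schmidt norm.}
The kernel of $\mathcal A$ is $-\frac12|\xi|^2\widehat{1_\omega}(\xi)$ with
$\xi=\kappa(\theta'-\theta)$. For the full sphere, the image of
$d\theta\,d\theta'$ under $y=\theta'-\theta$ has density
$c_d|y|^{-1}(4-|y|^2)^{(d-3)/2}$. On $\mathbb S\times\mathbb S$ we have
$|y|\le\sqrt3$, and there this density is at most $C/|y|$. Moreover
$|\xi_k|\le C\kappa|e^{i\xi_k/\kappa}-1|$ for $|\xi|\le2\kappa$. With $(e_k)$
the canonical basis of $\RR^d$, Plancherel's theorem gives
\[
\|\mathcal A\|_{\mathcal C_2}^2\le C\kappa^{2-d}\int_{|\xi|\le2\kappa}|\xi|^2|\widehat{1_\omega}|^2d\xi
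\le C\kappa^{4-d}\sum_{k=1}^d\|1_\omega(\cdot+e_k/\kappa)-1_\omega\|_{L^2}^2
\le C\kappa^{3-d}.
\]

\noindent\emph{Step 2: an incident and a reflected wave.}
Let $a_+\ge0$ be a smooth non-zero function on $\mathbb S$, supported within
distance $1/8$ of $\frac{\sqrt3}2e_1+\frac12e_d$. Let $a_-$ be its mirror image
under $\theta_d\mapsto-\theta_d$. Put
$W_\pm(z):=\int a_\pm(\theta)e^{iz\cdot\theta}d\theta$ and
$\Phi:=W_+\overline{W_-}$. All derivatives of $W_\pm$ are bounded. By
non-stationary phase, they decay rapidly in every closed cone avoiding
$\mathrm{supp}\,a_\pm$ and its opposite. These four sets are disjoint, so
$\Phi$ is a Schwartz function. Since $W_-(z',z_d)=W_+(z',-z_d)$, Plancherel's
theorem in $z'$ gives
\[
\int_{z_d<0}\Delta\Phi\,dz=2i\Im\int_{z_d=0}\partial_dW_+\overline{W_+}\,dz'
=2i(2\pi)^{d-1}\|a_+\|^2_{L^2(\mathbb S)}.
\]
By continuity, there are $\varepsilon\in(0,1/4]$ and $c_0>0$ such that
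$\Im\int_{z\cdot n<0}\Delta\Phi\,dz\ge c_0$ for all unit vectors $n$ with
$|n-e_d|\le\varepsilon$.

\smallskip\noindent\emph{Step 3: the trace norm.}
By Rademacher's theorem, $\partial\omega$ has a tangent plane, with outer
normal $n(x)$, at almost every point $x$. These points are covered by countably
many sets of the form
\[
\{x\in\partial\omega\cap B:\ |n(x)-n_0|\le\varepsilon/2,\ \
|(y-x)\cdot n(x)|\le\varepsilon|y-x|/2\ \ \forall y\in\partial\omega\cap B\},
\]
where $B$ is a ball and $n_0$ a unit vector. One of them, say $\Lambda$, has
positive surface measure. After rotating $\omega$ we may assume $n_0=e_d$. Then
$|x_d-y_d|\le|x-y|/4$ for all $x,y\in\Lambda$.

Let $a_\pm^x(\theta):=a_\pm(\theta)e^{-i\kappa x\cdot\theta}$, and define
$\mathcal J_\pm:L^2(\Lambda)\to L^2(\mathbb S)$ by
$\mathcal J_\pm\varphi:=\int_\Lambda\varphi(x)a_\pm^x\,ds(x)$. The kernel of
$\mathcal J_\pm^\dagger\mathcal J_\pm$ is
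$\int a_\pm^2e^{i\kappa(x-y)\cdot\theta}d\theta$. Since $|\theta_d|\ge3/8$ on
$\mathrm{supp}\,a_\pm$, non-stationary phase bounds it by
$C(1+\kappa|x-y|)^{-d}$. Schur's test yields
$\|\mathcal J_\pm\|^2\le C\kappa^{1-d}$. On the other hand,
\[
\mathrm{tr}(\mathcal J_-^\dagger\mathcal A\mathcal J_+)
=\int_\Lambda(\mathcal Aa_+^x,a_-^x)\,ds(x)
=\frac{\kappa^{2-d}}2\int_\Lambda\int_{\kappa(\omega-x)}\Delta\Phi\,dz\,ds(x).
\]
As $\kappa\to\infty$, the indicator function of $\kappa(\omega-x)$ converges
almost everywhere to that of $\{z\cdot n(x)<0\}$. By dominated convergence and
Step 2, the trace above has modulus at least $c\kappa^{2-d}$ for large
$\kappa$. It is also at most
$\|\mathcal J_-\|\|\mathcal J_+\|\|\mathcal A\|_{\mathcal C_1}
\le C\kappa^{1-d}\|\mathcal A\|_{\mathcal C_1}$. This proves \eqref{eq:two}.
\end{pf}

\begin{prop}\label{prop:lower}
Let $\mT$ be any admissible impedance, and let $\mP$ be a bounded operator such
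that $\mP-\mL_\infty^{-1}$ has rank $r$. Assume that GMRes preconditioned by
$\mP$ satisfies $\|\br_1\|\le\|\br_0\|/5$ for every $\br_0$ in a closed
subspace $V\subset\cH$ of finite codimension $r'$. Then
\[
r+r'\ge\sum_{j=1}^Jc_{\Omega_j}(1+\kappa H_j)^{d-1}.
\]
\end{prop}

\begin{pf}
Let $\mathcal W\subset\mathbb H(\Omega)$ be the product of the spaces given by
Lemma \ref{lem:neg}. The Cauchy data of $\bw\in\mathcal W$ satisfy
$\Re(\bq,\mT\bu)=\langle\mA_0\bw,\overline\bw\rangle\le0$. So, for
$\bp=\bq-i\mT\bu$, Formula \eqref{eq:cauchy} gives
\[
\|\mK\bp\|^2=2\|\bq-\mT\bu\|^2\ge2\|\bq\|^2+2\|\mT\bu\|^2\ge\|\bp\|^2 .
\]
Suppose that $r+r'<\dim\mathcal W$. Then $\bw\in\mathcal W$ can be chosen so
that $\bh:=\mL_\infty\bp$ is a unit vector of
$V\cap\ker(\mP-\mL_\infty^{-1})$. With $\mX:=\mL\mP$ we get
\begin{equation}\label{eq:far}
\|\mX\bh-\bh\|=\|\mK\bp\|\ge\|\bp\|=1/\sqrt2 .
\end{equation}
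Take an orthonormal sequence $(\bh_k)$ in $V$, orthogonal to $\bh$. The
assumption provides $\alpha_k\in\mathbb C$ with
$\|(\Id-\alpha_k\mX)(\bh+\bh_k)\|^2\le2/25$. The sequence $\bh_k$ tends weakly
to zero and $\mX-\Id$ is compact, so $\mX\bh_k-\bh_k\to0$. In particular
$\|\mX(\bh+\bh_k)\|^2\to\|\mX\bh\|^2+1$, and $(\alpha_k)$ is bounded. Any limit
point $\alpha$ satisfies
\[
\|\bh-\alpha\mX\bh\|^2+|1-\alpha|^2\le2/25 .
\]
It follows that $|\alpha|\ge1-\sqrt2/5$, and that
$|\alpha|\,\|\mX\bh-\bh\|\le\|\bh-\alpha\mX\bh\|+|1-\alpha|\le2/5$. Hence
$\|\mX\bh-\bh\|\le2/(5-\sqrt2)<1/\sqrt2$, which contradicts \eqref{eq:far}.
\end{pf}

This proposition covers deflated methods such as that of Theorem
\ref{thm:main}, for which $V=Z^\perp$ and $r+r'\le2\dim Z$. It also covers the
preconditioners of Theorem \ref{thm:any} and of \cite{C26} applied on the
right, for which $V=\cH$. When $\kappa_*\le\kappa$ and the subdomains belong to
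finitely many similarity classes, the lower bound matches Corollary
\ref{cor:dim} up to a constant factor, uniformly in $\kappa$, $J$ and $\gs$.

\begin{thebibliography}{99}\small

\bibitem{CDFGL} T.~Chaumont-Frelet, V.~Dolean, M.~Fry, I.~G.~Graham and
M.~Langer. Spectral coarse spaces based on indefinite operators: the
$H_k$-GenEO method. arXiv:2605.31552, 2026.

\bibitem{C21} X.~Claeys. Non-local variant of the optimised Schwarz method for
arbitrary non-overlapping subdomain partitions. \emph{ESAIM Math. Model. Numer.
Anal.}, 55, 2021.

\bibitem{C23} X.~Claeys. Nonlocal optimized Schwarz method for the Helmholtz
equation with physical boundaries. \emph{SIAM J. Math. Anal.}, 55, 2023.

\bibitem{C26} X.~Claeys. Coarse space preconditioning for Generalized Optimized
Schwarz Methods. Part I: continuous case. arXiv:2608.08505, 2026.

\bibitem{CP22} X.~Claeys and E.~Parolin. Robust treatment of cross-points in
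optimized Schwarz methods. \emph{Numer. Math.}, 151, 2022.

\bibitem{CDKN} L.~Conen, V.~Dolean, R.~Krause and F.~Nataf. A coarse space for
heterogeneous Helmholtz problems based on the Dirichlet-to-Neumann operator.
\emph{J. Comput. Appl. Math.}, 271, 2014.

\bibitem{Des} B.~Despr\'es. \emph{M\'ethodes de d\'ecomposition de domaine pour
les probl\`emes de propagation d'ondes en r\'egime harmonique}. PhD thesis,
Universit\'e Paris IX Dauphine, 1991.

\bibitem{DDPS} P.~G.~Dodds, T.~K.~Dodds, B.~de~Pagter and F.~A.~Sukochev.
Lipschitz continuity of the absolute value in preduals of semifinite factors.
\emph{Integral Equations Operator Theory}, 34, 1999.

\bibitem{DMMR} V.~Dolean, P.~Marchand, A.~Modave and T.~Raynaud. Convergence
analysis of GMRES applied to Helmholtz problems near resonances.
arXiv:2505.16345, 2025.

\bibitem{Fri} L.~Friedlander. Some inequalities between Dirichlet and Neumann
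eigenvalues. \emph{Arch. Rational Mech. Anal.}, 116, 1991.

\bibitem{GST} J.~Galkowski, E.~A.~Spence and P.-H.~Tournier. Two-level hybrid
Schwarz preconditioners with preasymptotic piecewise-polynomial coarse spaces
for the high-frequency Helmholtz equation. arXiv:2610.11774, 2026.

\bibitem{GK} I.~C.~Gohberg and M.~G.~Krein. \emph{Theory and Applications of
Volterra Operators in Hilbert Space}. American Mathematical Society, 1970.

\bibitem{GS} L.~Gouarin and N.~Spillane. Fully algebraic domain decomposition
preconditioners with adaptive spectral bounds. arXiv:2106.10913, 2021.

\bibitem{KPY} R.~Kornhuber, D.~Peterseim and H.~Yserentant. An analysis of a
class of variational multiscale methods based on subspace decomposition.
\emph{Math. Comp.}, 87, 2018.

\bibitem{LXZZ} P.~Lu, X.~Xu, B.~Zheng and J.~Zou. Two-level hybrid Schwarz
preconditioners for the Helmholtz equation with high wave number. \emph{SIAM J.
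Numer. Anal.}, 2025.

\bibitem{MASZ} C.~Ma, C.~Alber, R.~Scheichl and Y.~Zhang. Two-level restricted
additive Schwarz preconditioner based on multiscale spectral generalized FEM
for heterogeneous Helmholtz problems. \emph{J. Sci. Comput.}, 105, 2025.

\bibitem{Mor} I.~Moret. A note on the superlinear convergence of GMRES.
\emph{SIAM J. Numer. Anal.}, 34, 1997.

\bibitem{SS} Y.~Saad and M.~H.~Schultz. GMRES: a generalized minimal residual
algorithm for solving nonsymmetric linear systems. \emph{SIAM J. Sci. Statist.
Comput.}, 7, 1986.

\bibitem{SF} Yu.~G.~Safarov and N.~D.~Filonov. Asymptotic estimates for the
difference between Dirichlet and Neumann counting functions. \emph{Funct. Anal.
Appl.}, 44, 2010.

\bibitem{Ste} E.~M.~Stein. \emph{Singular Integrals and Differentiability
Properties of Functions}. Princeton University Press, 1970.

\bibitem{VK} E.~Vecharynski and A.~V.~Knyazev. Absolute value preconditioning
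for symmetric indefinite linear systems. \emph{SIAM J. Sci. Comput.}, 35, 2013.

\end{thebibliography}
\end{document}
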